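# Completeness Theorems for Strong Equivalence of Logic Programs with Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two answer set programs are strongly equivalent if either can replace the other inside any larger program. For mini-gringo programs whose only aggregates are lower and upper bounds on counts, Fandinno and Lifschitz gave a finitary deductive system that is sound for this relation, and a system with $\omega$-rules that is also complete. We extend both results, with no new axioms, to *count*, *sum*, *sum+*, *min* and *max* with all six comparison symbols. For safe programs in this language, we prove that the finitary system, with one finiteness assumption, is sound and complete for strong equivalence with respect to finite stable models. Finally, if infinite sets of rules are allowed, an aggregate has a sound and complete calculus with countably many inferences exactly when it is Borel.

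## 1 Introduction

A programmer who rewrites a few rules of an answer set program wants the stable models to stay the same, whatever the other rules may be. This is the relation of strong equivalence (Lifschitz et al. 2001). One way to verify it is to translate both groups of rules into first-order sentences and prove the sentences equivalent in an extension of intuitionistic logic.

Fandinno and Lifschitz (2025), cited below as FL, developed this method for mini-gringo with counting (MGC), continuing the work of Lifschitz (2022). The aggregate atoms of MGC are $\mathit{count}\{E\}\ge t$ and $\mathit{count}\{E\}\le t$. FL use a translation $\tau^*$ and show that programs $\Pi_1,\Pi_2$ are strongly equivalent

- *if* $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ is provable in a finitary system $HT_\#$ (their Theorem 1);
- *if and only if* it is provable in a system $HT^\omega_\#$ with $\omega$-rules (their Theorem 4).

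They leave open whether the method extends to other comparison symbols and other aggregates, and whether $HT_\#$ is complete.

Other aggregates bring two difficulties. First, a condition such as $\mathit{count}\{E\}\ne1$, or a bound on a sum with weights of both signs, can become false and then true again as the set grows. Second, conventions about infinite sets affect strong equivalence. Let $A$ be the program
$$p(5),\qquad q(Y)\leftarrow \mathit{sum}\{X:p(X)\land X\neq5\}=Y,$$
and let $B$ be
$$p(5),\qquad q(Y-5)\leftarrow \mathit{sum}\{X:p(X)\}=Y.$$
These programs are not strongly equivalent, because the semantics of gringo gives the value $0$ to a sum with infinitely many nonzero terms (Gebser et al. 2015). Yet in every context they have the same finite stable models, and a solver outputs only finite ones.

After the background in Section 2, we extend $\tau^*$ in Section 3 to the five aggregate functions of gringo with all six comparison symbols. Aggregates may be negated and used recursively. The translation also covers every computable integer function of a finite multiset of weights, with a fixed value on infinite sets. Both theorems of FL hold for this language, and *the deductive systems stay unchanged* (Theorems 1 and 2). Section 4 gives a sample derivation.

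Section 5 contains a completeness theorem for $HT_\#$ itself. Two *safe* programs in the extended language have the same *finite* stable models in every context if and only if $HT_\#$ proves their translations equivalent under one finiteness assumption (Theorem 3). This is new even for MGC. For some orders on precomputed terms, safety cannot be dropped.

Section 6 determines how far the use of $\omega$-rules can go. An aggregate admits a calculus with countably many inferences that is sound and complete for strong equivalence of arbitrary sets of rules, finite or infinite, if and only if the aggregate is Borel (Theorem 4).

Strong equivalence with aggregates has been approached in two other ways. Harrison et al. (2017) axiomatized the infinitary propositional logic of here-and-there. That system applies to any aggregate, but its formulas are infinite. Harrison et al. (2016) showed how some of its theorems can be justified by finite proofs. The second approach uses first-order formulas with a sort for sets (Fandinno et al. 2022; Cabalar et al. 2026). In this way Fandinno and Hansen (2025, Theorem 7) characterized strong equivalence of programs with *count* and *sum*. Their characterization refers to interpretations in which these functions are required to have their intended meaning. Ours refer to derivability of finite formulas.

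All proofs are collected in Appendix A.

## 2 Background

### 2.1 Programs

The set $P$ of *precomputed terms* is countable and totally ordered. It contains the symbolic constants and the numerals, which we identify with integers. The numerals are contiguous and have their usual order. Two non-numerals are designated as $\mathit{inf}$ and $\mathit{sup}$. In gringo they are the ends of the order, but our theorems do not depend on that.

Terms, atoms, literals and comparisons are those of FL. Terms are built from precomputed terms and variables by absolute value and the operations $+,-,\times,/,\backslash,..$. A literal is an atom preceded by zero, one or two occurrences of *not*. The comparison symbols are $=,\ne,<,>,\le,\ge$.

An *aggregate of arity* $k\ge1$ is a relation $\mathcal A$ between subsets of $P^k$ and elements of $P$. An *aggregate atom* has the form
$$\mathcal A\{\mathbf t_1:\mathbf L_1;\dots;\mathbf t_m:\mathbf L_m\}(t),\tag{1}$$
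where $t$ is a term, each $\mathbf t_i$ is a $k$-tuple of terms, and each $\mathbf L_i$ is a conjunction of literals and comparisons. The pairs $\mathbf t_i:\mathbf L_i$ are its *elements*. An *aggregate literal* is an aggregate atom preceded by zero, one or two occurrences of *not*.

The *weight* of a tuple is its first member if that is a numeral, and $0$ otherwise. Gebser et al. (2015) define five functions on sets $S$ of tuples.

- $\mathit{count}(S)$ is the cardinality of $S$, or $\mathit{sup}$ if $S$ is infinite.
- $\mathit{sum}(S)$ is the total weight, or $0$ if infinitely many tuples have nonzero weights.
- $\mathit{sum}{+}(S)$ is the total of the positive weights, or $\mathit{sup}$ if infinitely many tuples have positive weights.
- $\mathit{min}(S)$ is the least first member of a tuple. It is $\mathit{sup}$ for empty $S$ and $\mathit{inf}$ for infinite $S$.
- $\mathit{max}(S)$ is the greatest first member of a tuple. It is $\mathit{inf}$ for empty $S$ and $\mathit{sup}$ for infinite $S$.

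We also allow *arithmetical aggregate functions*. Fix a computable bijection that codes finite multisets of integers by integers. Such a function maps all infinite sets to one precomputed term $r_0$. It maps a finite set to $f(m)$, where $m$ codes its multiset of weights and $f:\mathbb Z\to\mathbb Z$ is definable in first-order arithmetic. Every computable $f$ qualifies, so the product and the rounded mean are examples.

Each function $\alpha$ above and each comparison symbol $\prec$ determine the aggregate $\alpha(S)\prec r$. For it, (1) is written $\alpha\{E\}\prec t$, where $E$ is the list of elements. Nonempty tuples of different lengths can be accommodated by padding them with zeros and appending the original length.

MGC treats infinite sets slightly differently, and we write $\mathit{count}_0$ for its version of counting. The relation $\mathit{count}_0(S)\ge r$ holds if some integer $n\le|S|$ satisfies $n\ge r$. The relation $\mathit{count}_0(S)\le r$ holds if every integer $n\le|S|$ satisfies $n\le r$. The expression $\mathit{count}_0\{E\}=t$ abbreviates the conjunction of the two atoms. These two aggregates and the aggregates $\alpha(S)\prec r$ will be called *elementary*.

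A *rule* has the form $\mathit{Head}\leftarrow\mathit{Body}$. The head is an atom, an atom in braces, or empty. The body is a conjunction of literals, comparisons and aggregate literals. A variable is *global* if it has an occurrence outside the aggregate elements, and *local* otherwise. A *program* is a finite set of rules. Except in Section 6, all aggregates are elementary.

### 2.2 Stable models and strong equivalence

The translation $\tau$ turns rules into infinitary propositional formulas. Write $[\mathbf t]$ for the set of values of a ground tuple $\mathbf t$. In a body, $p(\mathbf t)$ becomes $\bigvee_{\mathbf r\in[\mathbf t]}p(\mathbf r)$, with one $\neg$ in front of each $p(\mathbf r)$ for each *not*. A ground comparison becomes $\top$ if it holds for some values of its terms, and $\bot$ otherwise.

Aggregates are treated as by Ferraris (2011) and Gebser et al. (2015). Suppose (1) has no global variables, and let $\Omega$ be the set of ground instances of its elements. For $\Delta\subseteq\Omega$, let $[\Delta]$ be the union of the sets $[\mathbf t]$ over all $\mathbf t:\mathbf L$ in $\Delta$. Define
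$$\tau_r=\bigwedge_{\Delta\,:\,([\Delta],r)\notin\mathcal A}\Big(\bigwedge_{\mathbf t:\mathbf L\in\Delta}\tau\mathbf L\ \to\bigvee_{\mathbf t:\mathbf L\in\Omega\setminus\Delta}\tau\mathbf L\Big).\tag{2}$$
Then (1) becomes $\bigvee_{r\in[t]}\tau_r$, with one $\neg$ in front of each $\tau_r$ for each *not*.

The heads $p(\mathbf t)$ and $\{p(\mathbf t)\}$ become the conjunctions, over $\mathbf r\in[\mathbf t]$, of $p(\mathbf r)$ and of $p(\mathbf r)\lor\neg p(\mathbf r)$ respectively. The empty head becomes $\bot$. Finally, $\tau\Pi$ is the conjunction of the implications from body to head, over all rules of $\Pi$ and all values of their global variables.

The stable models of $\Pi$ are those of $\tau\Pi$ (Truszczynski 2012). Programs $\Pi_1,\Pi_2$ are *strongly equivalent* if $\{\tau\Pi_1\}\cup\Phi$ and $\{\tau\Pi_2\}\cup\Phi$ have the same stable models for every set $\Phi$ of infinitary formulas.

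### 2.3 Representing terms and rules by formulas

The signature $\sigma_0$ has a sort *general* with a subsort *integer*. The letters $I,\dots,N$ are integer variables. Its symbols are the precomputed terms, absolute value, $+,-,\times$, the comparisons, and the predicate symbols $p/n$. In a *standard* interpretation the domains are $P$ and $\mathbb Z$, and all symbols other than $p/n$ have their intended meaning. A formula over $\sigma_0$ is *arithmetical* if it has no symbols $p/n$ and all its terms are of the sort *integer*.

The formula $\mathit{val}_t(Z)$ expresses $Z\in[t]$ (FL, Appendix A). If $t$ is a precomputed term or a variable, it is $Z=t$. Otherwise it has integer quantifiers only, and it implies that $Z$ and all variables of $t$ are integers.

The translation $\tau^B$ maps $p(\mathbf t)$ to $\exists\mathbf Z(\mathit{val}_{\mathbf t}(\mathbf Z)\land p(\mathbf Z))$, with one $\neg$ in front of $p(\mathbf Z)$ for each *not*. It maps $t_1\prec t_2$ to $\exists Z_1Z_2(\mathit{val}_{t_1}(Z_1)\land\mathit{val}_{t_2}(Z_2)\land Z_1\prec Z_2)$.

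If $\mathit{Body}^*$ is the translation of the body of a rule $R$, then $\tau^*R$ is the universal closure of one of the formulas
$$\mathit{Body}^*\land\mathit{val}_{\mathbf t}(\mathbf Z)\to p(\mathbf Z),\qquad \mathit{Body}^*\land\mathit{val}_{\mathbf t}(\mathbf Z)\to p(\mathbf Z)\lor\neg p(\mathbf Z),\qquad\neg\mathit{Body}^*,$$
according to the kind of head. The sentence $\tau^*\Pi$ is the conjunction of these sentences for the rules of $\Pi$.

### 2.4 Deductive systems $HT_\#$ and $HT^\omega_\#$

Let $\mathbf X,\mathbf V$ be disjoint lists of general variables that include all free variables of a formula $F$ over $\sigma_0$. For each such triple, the signature $\sigma_1$ adds the predicate constants $\mathit{Atleast}^{\mathbf X;\mathbf V}_F$ and $\mathit{Atmost}^{\mathbf X;\mathbf V}_F$ to $\sigma_0$. The signature $\sigma_2$ also adds $\mathit{Start}^{\mathbf X;\mathbf V}_F$.

Both systems extend intuitionistic logic by the schemas $F\lor(F\to G)\lor\neg G$ and $\exists X(F\to\forall X\,F)$. Both include the set $\mathit{Std}$ of all sentences over $\sigma_0$ that have no symbols $p/n$ and are true in standard interpretations.

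The system $HT_\#$ has the signature $\sigma_2$. Its other axioms are the schema $\mathit{Ind}$ of induction on nonnegative integers, for all formulas and with parameters, and the universal closures of the following formulas (indices omitted):
$$\begin{gathered}N\le0\to\mathit{Start}(\mathbf X,\mathbf V,N),\qquad \mathit{Start}(\mathbf X,\mathbf V,1)\leftrightarrow F,\\ N>0\to\big(\mathit{Start}(\mathbf X,\mathbf V,N+1)\leftrightarrow F\land\exists\mathbf U(\mathbf X<\mathbf U\land\mathit{Start}(\mathbf U,\mathbf V,N))\big),\end{gathered}\tag{$D_0$}$$
$$\begin{aligned}\mathit{Atleast}(\mathbf V,Y)&\leftrightarrow\exists\mathbf XN(\mathit{Start}(\mathbf X,\mathbf V,N)\land N\ge Y),\\ \mathit{Atmost}(\mathbf V,Y)&\leftrightarrow\forall\mathbf XN(\mathit{Start}(\mathbf X,\mathbf V,N)\to N\le Y).\end{aligned}\tag{$D_1$}$$
Tuples are compared lexicographically.

The system $HT^\omega_\#$ has the signature $\sigma_1$. Its axioms $\mathit{Defs}$ define $\mathit{Atleast}(\mathbf V,r)$ and $\mathit{Atmost}(\mathbf V,r)$, separately for each $r\in P$, by the usual first-order expressions for cardinality bounds, understood as in $\mathit{count}_0$. Its two $\omega$-rules derive a universally quantified formula from all its instances by precomputed terms or by numerals, according to the sort of the variable.

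FL prove that $\mathit{Defs}$ is provable in $HT_\#$ (their Theorem 2). They also prove that every theorem of $HT_\#$ over $\sigma_1$ is a theorem of $HT^\omega_\#$ (their Theorem 5).

## 3 Representing aggregates by formulas

Consider an aggregate atom (1) in a rule. Let $\mathbf V$ list the global variables of its elements, and let $\mathbf W_i$ list the local variables of the $i$-th element. For fresh variables $\mathbf Z=Z_1,\dots,Z_k$, put
$$F=\bigvee_{i=1}^m\exists\mathbf W_i\big(\mathit{val}_{\mathbf t_i}(\mathbf Z)\land\tau^B(\mathbf L_i)\big).$$
There is one exception, made so that our translation literally extends that of FL. If the atom has a single element $\mathbf X:\mathbf L$ and $\mathbf X$ consists of distinct local variables, then $\mathbf Z$ is $\mathbf X$ and $F$ is $\exists\mathbf W\tau^B(\mathbf L)$, where $\mathbf W$ lists the other local variables.

We reduce sums to counts by the familiar device of replacing a weight with that many units. With $Z_0$ a fresh general variable, let
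$$F^+=F\land\exists IJ(I=Z_1\land J=Z_0\land1\le J\le I),$$
$$F^-=F\land\exists IJ(I=Z_1\land J=Z_0\land I\le J\le-1).$$
The following formula $\mathit{Wt}$ says that $Z_0$ is the weight of $\mathbf Z$:
$$(\exists N(N=Z_1)\land Z_0=Z_1)\lor(\neg\exists N(N=Z_1)\land Z_0=0).$$
We use the abbreviations
$$\#(N)=\mathit{Atleast}^{\mathbf Z;\mathbf V}_F(\mathbf V,N),\qquad \#^\pm(N)=\mathit{Atleast}^{\mathbf Z,Z_0;\mathbf V}_{F^\pm}(\mathbf V,N),$$
$$\#_I(N)=\mathit{Atleast}^{\mathbf Z;\mathbf V,Z_0}_{F\land\mathit{Wt}}(\mathbf V,I,N),\qquad\infty=\forall N\,\#(N),\qquad\infty^\pm=\forall N\,\#^\pm(N).$$
Let $\mathit{Mult}(M,I,J)$ be an arithmetical formula saying that $I$ has multiplicity $J$ in the multiset coded by $M$.

Each line of the following table is read: "if $G_1$ holds and $G_2$ does not, the value of $\alpha$ is $u$."

| $\alpha$ | $G_1$ | $G_2$ | $u$ |
|---|---|---|---|
| *count* | $\#(N)$ | $\#(N+1)$ | $N$ |
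| | $\infty$ | $\bot$ | $\mathit{sup}$ |
| *sum+* | $\#^+(N)$ | $\#^+(N+1)$ | $N$ |
| | $\infty^+$ | $\bot$ | $\mathit{sup}$ |
| *sum* | $\#^+(M)\land\#^-(N)$ | $\#^+(M+1)\lor\#^-(N+1)$ | $M-N$ |
| | $\infty^+\lor\infty^-$ | $\bot$ | $0$ |
| *min* | $\top$ | $\exists\mathbf Z\,F$ | $\mathit{sup}$ |
| | $F^{\mathbf Z}_{\mathbf U}$ | $\infty\lor\exists\mathbf Z(F\land Z_1<U_1)$ | $U_1$ |
| | $\infty$ | $\bot$ | $\mathit{inf}$ |
| *max* | $\top$ | $\exists\mathbf Z\,F$ | $\mathit{inf}$ |
| | $F^{\mathbf Z}_{\mathbf U}$ | $\infty\lor\exists\mathbf Z(F\land Z_1>U_1)$ | $U_1$ |
| | $\infty$ | $\bot$ | $\mathit{sup}$ |
| arithmetical | $f(M)=N\land\forall I\exists J(\mathit{Mult}(M,I,J)\land\#_I(J))$ | $\exists IJ(\mathit{Mult}(M,I,J)\land\#_I(J+1))$ | $N$ |
| | $\infty$ | $\bot$ | $r_0$ |

Here $F^{\mathbf Z}_{\mathbf U}$ is $F$ with fresh variables $\mathbf U$ in place of $\mathbf Z$. For the aggregate $\alpha(S)\prec r$, define $\mathit{Rep}(\mathbf V,Y)$ as the conjunction, over the lines for $\alpha$, of the formulas
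$$\widetilde\forall\,\big(G_1\to(G_2\lor u\prec Y)\big),\tag{3}$$
where $\widetilde\forall$ binds all free variables other than $\mathbf V,Y$. For the two aggregates of MGC, $\mathit{Rep}(\mathbf V,Y)$ is $\mathit{Atleast}^{\mathbf Z;\mathbf V}_F(\mathbf V,Y)$ or $\mathit{Atmost}^{\mathbf Z;\mathbf V}_F(\mathbf V,Y)$.

The position of $G_2$ in (3) matters. Moving it to the antecedent as $\neg G_2$ is harmless classically, but it changes the meaning in the logic of here-and-there.

The atom (1) is translated as $\exists Y(\mathit{val}_t(Y)\land\mathit{Rep}(\mathbf V,Y))$, with one $\neg$ in front of $\mathit{Rep}$ for each *not*. Thus $\tau^*\Pi$ is a sentence over $\sigma_1$ for every program $\Pi$ with elementary aggregates.

**Theorem 1.** *Let $\Pi_1,\Pi_2$ be programs with elementary aggregates. If $HT_\#$ proves $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$, then the programs are strongly equivalent.*

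**Theorem 2.** *Programs $\Pi_1,\Pi_2$ with elementary aggregates are strongly equivalent iff $HT^\omega_\#$ proves $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$.*

Both theorems are proved in Appendix A.2.

## 4 An example of reasoning about programs

We use Theorem 1 to show that, in the presence of the fact $p(a)$, the rule
$$q\leftarrow\mathit{count}\{X:p(X)\}\ne1$$
can be replaced by $q\leftarrow p(X)\land X\ne a$.

The translation of the aggregate atom simplifies to
$$\forall N\big(\#(N)\to\#(N+1)\lor N\ne1\big)\land(\infty\to\mathit{sup}\ne1).$$
The second conjunct follows from $\mathit{Std}$. By the axiom $\forall N(N=1\lor N\ne1)$ from $\mathit{Std}$, the first is equivalent to $\#(1)\to\#(2)$. By $\mathit{Defs}$, this implication is equivalent to
$$\exists X\,p(X)\to\exists X_1X_2(p(X_1)\land p(X_2)\land X_1\ne X_2).$$
Assume $p(a)$. Then the antecedent can be dropped. The consequent implies $\exists X(p(X)\land X\ne a)$, by cases on $X_1=a$. Conversely, that formula gives the consequent with $a$ for $X_2$. Hence both rules translate to sentences equivalent, given $p(a)$, to $\exists X(p(X)\land X\ne a)\to q$.

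## 5 Completeness of $HT_\#$ for finite stable models

Call $\Pi_1,\Pi_2$ *finitely strongly equivalent* if $\{\tau\Pi_1\}\cup\Phi$ and $\{\tau\Pi_2\}\cup\Phi$ have the same finite stable models for every set $\Phi$ of infinitary formulas. The role of finite stable models in questions of completeness was raised by Lifschitz (2021, Section 7), for a weaker system and programs without aggregates.

The next statement refers to HT-interpretations, which are reviewed in Appendix A.1. It is proved in Appendix A.3.

**Proposition 1.** *The following conditions are equivalent:*

1. *$\Pi_1$ and $\Pi_2$ are finitely strongly equivalent.*
2. *For every program $\Pi$, the programs $\Pi_1\cup\Pi$ and $\Pi_2\cup\Pi$ have the same finite stable models.*
3. *$\tau\Pi_1$ and $\tau\Pi_2$ are satisfied by the same HT-interpretations $\langle H,T\rangle$ with finite $T$.*

Given a conjunction and an initial set of variables, the variables *bound* by the conjunction form the least set that includes the initial set and contains $X$ in each of the following cases.

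- (a) $X$ is an argument of an atom that is a member of the conjunction, without *not*.
- (b) $X$ occurs in a term that contains an operation symbol, and that term is an argument of a literal, a side of a comparison, or the term $t$ of an aggregate literal, in a member of the conjunction and outside aggregate elements.
- (c) $X=t$ or $t=X$ is a member, and $t$ is a bound variable or is not a variable.
- (d) $\alpha\{E\}=X$ is a member, without *not*, where $\alpha$ is $\mathit{count}_0$ or one of the five functions of gringo, and all global variables of $E$ are bound.

A rule is *safe* if two conditions hold. Its body binds all its global variables, starting from the empty set. And in each aggregate element $\mathbf t:\mathbf L$, the conjunction $\mathbf L$ binds all variables of the element, starting from the global variables. A program is safe if all its rules are.

This is a liberal form of the usual safety condition, since (b) lets a variable range over all integers. It also allows the value of an arithmetical function to be assigned by $\alpha\{E\}=X+0$.

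For given $\Pi_1,\Pi_2$, let $C$ be the set of precomputed non-numerals that occur in $\tau^*\Pi_1$ or $\tau^*\Pi_2$, subscripts included. Let $\mathit{Act}(X)$ be the disjunction of the equalities $X=c$ for $c\in C$ and of the formulas
$$\exists X_1\cdots X_n(p(X_1,\dots,X_n)\land X=X_i)\qquad(1\le i\le n)$$
for all $p/n$ occurring in the programs. Our finiteness assumption is the sentence
$$\mathit{Fin}=\exists N\,\mathit{Atmost}^{X;}_{\mathit{Act}(X)}(N).$$

**Theorem 3.** *Safe programs $\Pi_1,\Pi_2$ with elementary aggregates are finitely strongly equivalent iff $HT_\#$ proves*
$$\mathit{Fin}\to(\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2).\tag{4}$$

The proof occupies Appendices A.4–A.6. Derivations in $HT_\#$ are finite, but their axioms include all true arithmetical sentences. So Theorem 3 gives completeness relative to arithmetic, in the spirit of Cook (1978). By Corollary 1 of FL, provability of (4) is equivalent to provability of its $\gamma$-translation in their classical first-order theory $HT'_\#$.

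The programs $A$ and $B$ from the introduction are safe. They satisfy condition 3 of Proposition 1, because removing $5$ from a finite set containing it lowers the sum by $5$. Hence $HT_\#$ proves (4) for them. It does not prove $\tau^*A\leftrightarrow\tau^*B$, since the set $\{q(0),p(1),p(2),\dots\}$ satisfies $\tau A$ but not $\tau B$.

**Proposition 2.** *Suppose that $P$ consists of $\mathit{inf}$, the numerals, symbolic constants $a_0<a_1<\cdots$, and $\mathit{sup}$, in this order. Then there are strongly equivalent MGC programs, one of them unsafe, for which $HT_\#$ does not prove (4).*

The proof is in Appendix A.7. For this order, therefore, Theorem 3 fails without safety, and so does the converse of Theorem 1.

## 6 Deductive systems for arbitrary aggregates

We now drop the assumption that aggregates are elementary. The definition of strong equivalence applies to infinite sets of rules as well, and in this section we allow them.

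A *countable calculus* consists of a countable set of expressions and a countable set of inferences. Each inference has a conclusion and a set of premises, which may be empty or infinite. An expression is *derivable* from a set $\Gamma$ if it belongs to the least superset of $\Gamma$ closed under the inferences. The system $HT^\omega_\#$ is an example, because an instance of an $\omega$-rule is determined by its conclusion.

Let $\mathfrak A$ be a set of aggregates. A calculus is *adequate* for $\mathfrak A$ if there is a map $\rho$ from rules with aggregates in $\mathfrak A$ to expressions with the following property. Any two sets $\Pi_1,\Pi_2$ of such rules, finite or infinite, are strongly equivalent iff every member of $\rho\Pi_2$ is derivable from $\rho\Pi_1$ and conversely.

An aggregate $\mathcal A$ of arity $k$ is *Borel* if each set $\mathcal A_r=\{S:(S,r)\in\mathcal A\}$ belongs to the $\sigma$-algebra generated by the sets $\{S:\mathbf z\in S\}$, where $\mathbf z\in P^k$.

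**Theorem 4.** *For any countable set $\mathfrak A$ of aggregates, the following conditions are equivalent:*

1. *Every member of $\mathfrak A$ is Borel.*
2. *Some extension of $HT^\omega_\#$ by countably many predicate constants and first-order axioms is adequate for $\mathfrak A$.*
3. *Some countable calculus is adequate for $\mathfrak A$.*

The proof is in Appendix A.8. The result is analogous to the correspondence between invariant Borel sets and countable infinitary formulas in classical logic (Lopez-Escobar 1965).

There are only countably many finite subsets of $P^k$. So an aggregate that treats all infinite sets alike is Borel, whatever it does on finite sets. On the other hand, "$S$ is a well-founded binary relation" is not Borel (Kechris 1995, Section 27.A). No countable calculus is adequate for that aggregate.

## 7 Conclusion

The systems that FL designed for bounds on counts suffice for the five aggregate functions of gringo, with every comparison symbol. For safe programs and finite stable models, one finiteness assumption makes the $\omega$-rules unnecessary. With $\omega$-rules and additional axioms, completeness for arbitrary sets of rules is attainable exactly for Borel aggregates.

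Outside aggregates, our language is still mini-gringo. Conditional literals, disjunctive heads and symbolic functions remain to be treated. It would also be useful to know for which orders on precomputed terms Theorem 3 holds without safety.

## Appendix A. Proofs

### A.1 Review: HT-interpretations

An HT-interpretation has two worlds, *here* ($\mathrm h$) and *there* ($\mathrm t$). They share their domains and agree on function symbols, equality and comparisons. The other predicates are *intensional*, and an intensional atom that is true here is also true there.

Conjunction, disjunction and quantifiers are evaluated in each world separately. An implication is evaluated classically there. It is true here if, in both worlds, its antecedent is false or its consequent is true. The formula $\neg G$ stands for $G\to\bot$. Every formula true here is true there (*persistence*). To *satisfy* a formula is to make it true here.

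A propositional HT-interpretation is a pair $\langle H,T\rangle$ of sets of precomputed atoms with $H\subseteq T$. We use four published results.

**(R1)** A set $T$ is a stable model of a set of infinitary formulas iff $\langle T,T\rangle$ satisfies that set and no $\langle H,T\rangle$ with $H\ne T$ does (Truszczynski 2012, Theorem 3). Two sets of infinitary formulas are strongly equivalent iff the same HT-interpretations satisfy them (Harrison et al. 2017, Theorem 3).

**(R2)** For each $\langle H,T\rangle$ there is a unique HT-interpretation $\langle H,T\rangle^\uparrow$ of $\sigma_1$ that is standard on $\sigma_0$, interprets the symbols $p/n$ according to $H$ and $T$, and satisfies $\mathit{Defs}$. A sentence is provable in $HT^\omega_\#$ iff all these interpretations satisfy it (FL, Appendix B.5).

**(R3)** Call an HT-interpretation of $\sigma_2$ a *model* if it satisfies $\mathit{Std}$, $\mathit{Ind}$, $D_0$ and $D_1$. For sentences $G,G'$, the system $HT_\#$ proves $G\to G'$ iff every model satisfying $G$ satisfies $G'$ (Fandinno and Lifschitz 2023, Theorem 2; FL, Appendices B.3 and B.4).

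**(R4)** Extend $\sigma_1$ by countably many intensional predicate constants, and extend the logical axioms and rules of $HT^\omega_\#$ to that signature. Then a sentence is derivable from a set $\Gamma$ of sentences iff it is satisfied by every expansion of an interpretation $\langle H,T\rangle^\uparrow$ that satisfies $\Gamma$. This is the $\omega$-completeness theorem for the many-sorted logic of here-and-there (Fandinno and Lifschitz 2023, Theorem 4), combined with Lemma 4 of FL.

Suppose that $F$ defines the set $S_w$ of tuples in world $w$ of $\langle H,T\rangle^\uparrow$, for values $\mathbf v$ of $\mathbf V$. By $\mathit{Defs}$, the atom $\mathit{Atleast}_F(\mathbf v,r)$ holds in $w$ iff $\mathit{count}_0(S_w)\ge r$. The atom $\mathit{Atmost}_F(\mathbf v,r)$ holds in either world iff $\mathit{count}_0(S_{\mathrm t})\le r$.

### A.2 Proofs of Theorems 1 and 2

Fix $\langle H,T\rangle$. Since $\mathit{val}_t$ defines $[t]$, the formulas $\tau^B(L)$ and $\tau L$ have the same value in each world, for any ground literal or comparison $L$. The former is evaluated in $\langle H,T\rangle^\uparrow$ and the latter in $\langle H,T\rangle$.

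Consider an atom (1) and values $\mathbf v$ of its global variables. Let $\Delta_w$ be the set of instances $\mathbf t:\mathbf L$ in $\Omega$ such that $\tau\mathbf L$ holds in $w$. Then $S_w=[\Delta_w]$ is the set that the formula $F$ of Section 3 defines in $w$.

Call a formula *faithful for* $r$ if

- it is true there iff $(S_{\mathrm t},r)\in\mathcal A$, and
- it is true here iff both $(S_{\mathrm h},r)\in\mathcal A$ and $(S_{\mathrm t},r)\in\mathcal A$.

The first lemma is the observation underlying the semantics of Ferraris (2011).

**Lemma 1.** *The formula $\tau_r$ is faithful for $r$.*

*Proof.* In world $w$, the antecedent of the implication for $\Delta$ in (2) is true iff $\Delta\subseteq\Delta_w$. Its consequent is false iff $\Delta_w\subseteq\Delta$. So some implication in (2) has a true antecedent and a false consequent in $w$ iff $([\Delta_w],r)\notin\mathcal A$. ∎

**Lemma 2.** *For an elementary aggregate, $\mathit{Rep}(\mathbf v,r)$ is faithful for $r$.*

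*Proof.* For $\mathit{count}_0$, use the last paragraph of Appendix A.1 and the inclusion $S_{\mathrm h}\subseteq S_{\mathrm t}$. A lower bound passes from $S_{\mathrm h}$ to $S_{\mathrm t}$, and an upper bound passes from $S_{\mathrm t}$ to $S_{\mathrm h}$.

The formulas $G_1,G_2$ in the table are built by $\land,\lor,\forall,\exists$ from instances of $F$, atoms with $\mathit{Atleast}$, and formulas without intensional symbols. Their values in $w$ can therefore be read off from $S_w$:

- $\#(n)$ says that $S_w$ has at least $n$ members.
- $\#_i(n)$ says that at least $n$ members have weight $i$.
- $\#^+(n)$ says that the positive weights total at least $n$.
- $\#^-(n)$ says that the absolute values of the negative weights total at least $n$.
- $\infty$, $\infty^+$ and $\infty^-$ say that there are infinitely many members, members of positive weight, and members of negative weight, respectively.

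Compare the table with the definitions in Section 2.1. For some line and some values of its variables, $G_1$ is true and $G_2$ is false in $w$. Whenever this happens, $u=\alpha(S_w)$. Consequently, some instance of an implication (3), with $r$ for $Y$, has a true antecedent and a false consequent in $w$ iff $\alpha(S_w)\prec r$ fails. This is faithfulness. ∎

**Lemma 3.** *For any rule $R$ and either world, the value of $\tau^*R$ in $\langle H,T\rangle^\uparrow$ equals the value of $\tau R$ in $\langle H,T\rangle$.*

*Proof.* Fix values of the global variables. By Lemmas 1 and 2, $\mathit{Rep}(\mathbf v,r)$ and $\tau_r$ agree in both worlds, and so do their negations and double negations. The quantifier $\exists Y(\mathit{val}_t(Y)\land\cdots)$ acts as disjunction over $[t]$. Thus the two translations of the body agree in both worlds.

Universal quantification over the $\mathbf Z$ satisfying $\mathit{val}_{\mathbf t}(\mathbf Z)$ gives the conjunction in the translation of the head. Quantification over the global variables gives the conjunction over instances. ∎

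Together with Lemma 7 of FL, this lemma also shows that on MGC programs our $\tau$ and theirs are satisfied by the same HT-interpretations.

*Proof of the theorems.* By (R2), $HT^\omega_\#$ proves $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ iff the two sentences agree in both worlds of every $\langle H,T\rangle^\uparrow$. By Lemma 3, this means that $\tau\Pi_1$ and $\tau\Pi_2$ agree in both worlds of every $\langle H,T\rangle$. Truth there is satisfaction by $\langle T,T\rangle$, so the last condition says that the same HT-interpretations satisfy them. Theorem 2 follows by (R1). Theorem 1 follows from Theorem 2 and from Theorem 5 of FL. ∎

### A.3 Proof of Proposition 1

Condition 1 implies condition 2 trivially, and condition 3 implies condition 1 by (R1). For the remaining implication we use the contexts of Lifschitz et al. (2001).

Suppose that $T$ is finite and $\langle H,T\rangle$ satisfies $\tau\Pi_1$ but not $\tau\Pi_2$. By persistence, $\langle T,T\rangle$ satisfies $\tau\Pi_1$.

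*Case 1: $\langle T,T\rangle$ does not satisfy $\tau\Pi_2$.* Let $\Pi$ consist of the facts in $T$. Then $T$ is a stable model of $\Pi_1\cup\Pi$ but not of $\Pi_2\cup\Pi$.

*Case 2: $\langle T,T\rangle$ satisfies $\tau\Pi_2$.* Then $H\ne T$. Let $\Pi$ consist of the facts in $H$ and the rules $a\leftarrow b$ for $a,b\in T\setminus H$. A pair $\langle H',T\rangle$ satisfies $\tau\Pi$ iff $H'$ is $H$ or $T$. So $T$ is a stable model of $\Pi_2\cup\Pi$ but not of $\Pi_1\cup\Pi$. ∎

### A.4 Models of $HT_\#$

Any HT-interpretation of $\sigma_0$ that satisfies $\mathit{Std}$ and has the ordinary integers expands to a model. Let $\mathit{Start}_F(\mathbf x,\mathbf v,n)$ hold in $w$ iff $n\le0$ or $\mathbf x$ begins an increasing sequence of $n$ tuples satisfying $F$ in $w$. Define $\mathit{Atleast}$ and $\mathit{Atmost}$ by $D_1$. Then $D_0$ holds by construction, and $\mathit{Ind}$ holds because the integers are the ordinary ones. We call this the *natural expansion*. Since $HT_\#$ proves $\mathit{Defs}$, for a standard interpretation it agrees with $\langle H,T\rangle^\uparrow$ on $\sigma_1$.

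In general a model $\mathcal M$ may have nonstandard integers, so $\mathit{Fin}$ need not make anything truly finite. Write $\mathbb Z_{\mathcal M}$ for its integers. By $\mathit{Std}$, they satisfy the same arithmetical sentences as $\mathbb Z$.

View $\mathcal M$ as a classical structure with two relations $p_{\mathrm h},p_{\mathrm t}$ for each intensional symbol $p$. By *definable* we mean first-order definable with parameters in that structure. The set of tuples satisfying a formula over $\sigma_2$ in either world is definable.

The schema $\mathit{Ind}$ does not directly cover conditions such as "$p$ is false here." The next lemma obtains them by the relativized negation of Friedman (1978).

**Lemma 4.** *Every model satisfies induction for all definable sets of integers.*

*Proof.* If the two worlds agree on all atoms, then all formulas are evaluated classically, and the assertion is $\mathit{Ind}$.

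Otherwise, choose an atom $e$, with elements of $\mathcal M$ as arguments, that is true there and false here. Translate each classical formula $\varphi$, written with $\neg,\land,\forall$, into a formula $\hat\varphi$ over $\sigma_2$ with parameters:

- $p_{\mathrm h}(\mathbf t)$ becomes $p(\mathbf t)\lor e$, and $p_{\mathrm t}(\mathbf t)$ becomes $\neg\neg p(\mathbf t)\lor e$.
- An equality or comparison $G$ becomes $G\lor e$.
- $\neg\varphi$ becomes $\hat\varphi\to e$.
- The translation commutes with $\land$ and $\forall$.

By induction on $\varphi$, the formula $\hat\varphi$ is always true there, and it is true here iff $\varphi$ holds classically.

Suppose $\varphi(0)$ holds, and $\varphi(n)$ implies $\varphi(n+1)$ for all $n\ge0$. Then the antecedent of the instance of $\mathit{Ind}$ for $\hat\varphi$ is true here. So is its consequent, which gives $\varphi(n)$ for all $n\ge0$. ∎

We need two usual consequences. First, a nonempty definable set of integers that is bounded above has a greatest element, and one that is bounded below has a least element.

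Second, every bounded definable set of tuples of integers is coded by an element of $\mathbb Z_{\mathcal M}$, under a fixed arithmetical coding of finite sets. To see this, code tuples by nonnegative integers. Induction on $j$ shows that the part of the set below $j$ has a code, because adding one element to a coded set yields a coded set.

**Lemma 5.** *Let $F$, with parameters $\mathbf v$, define the set $S$ in world $w$ of a model.*

*(a) The relation $\mathit{Start}_F(\mathbf x,\mathbf v,n)$ in $w$ is the only definable relation $s(\mathbf x,n)$ such that*

- *$s(\mathbf x,n)$ holds for all $n\le0$;*
- *$s(\mathbf x,1)$ holds iff $\mathbf x\in S$;*
- *for $n>0$, $s(\mathbf x,n+1)$ holds iff $\mathbf x\in S$ and $s(\mathbf u,n)$ holds for some $\mathbf u>\mathbf x$.*

*(b) Suppose that $\mathit{Atleast}_F(\mathbf v,m)$ fails in $w$ for some integer $m$. Then there is a greatest integer $n$ for which $\mathit{Atleast}_F(\mathbf v,n)$ holds in $w$. There is also a definable strictly decreasing function $\mathrm{rk}:S\to[1,m]$. If $S$ is nonempty, it has a least and a greatest tuple.*

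*Proof.* (a) The three conditions are $D_0$, read in $w$. Two definable relations satisfying them agree for all $\mathbf x$, by induction on $n$ (Lemma 4).

(b) By $D_0$ and $D_1$, the integers $n$ satisfying $\mathit{Atleast}_F(\mathbf v,n)$ form a downward closed set that contains $0$. This set omits $m$, so it has a greatest element.

For $\mathbf x\in S$, the set $\{n:s(\mathbf x,n)\}$ contains $1$, and by $D_1$ it is bounded by $m$. Let $\mathrm{rk}(\mathbf x)$ be its greatest element. If $\mathbf x<\mathbf u$ are in $S$, then $s(\mathbf x,\mathrm{rk}(\mathbf u)+1)$ holds by (a), so $\mathrm{rk}(\mathbf x)>\mathrm{rk}(\mathbf u)$. The tuples with the greatest and the least rank are the least and the greatest members of $S$. ∎

### A.5 Relativization

Fix safe programs $\Pi_1,\Pi_2$, and let $\mathit{Dom}(X)$ be the formula $\exists N(X=N)\lor\neg\neg\mathit{Act}(X)$. In any model it defines the same set $\mathcal D$ in both worlds. This set consists of the integers, the members of $C$, and the arguments of the atoms that are true there and have predicate symbols from the programs.

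For a formula $G$ over $\sigma_1$, form $G^\circ$ by restricting all general quantifiers to $\mathit{Dom}$, and by replacing each subscript $F$ of $\mathit{Atleast}^{\mathbf X;\mathbf V}$ or $\mathit{Atmost}^{\mathbf X;\mathbf V}$ with $\bigwedge_i\mathit{Dom}(X_i)\land F^\circ$.

The following lemma adapts the domain independence of safe queries (Abiteboul et al. 1995) to arbitrary models of $HT_\#$.

**Lemma 6.** *In every model, $\tau^*\Pi_i$ and $(\tau^*\Pi_i)^\circ$ agree in both worlds, for $i=1,2$.*

*Proof.* Call $G$ *absolute* if $G$ and $G^\circ$ agree in both worlds whenever the free variables have values in $\mathcal D$. Say that $G$ *confines* $\mathbf X$ if, whenever its other free variables have values in $\mathcal D$, all values of $\mathbf X$ that make $G$ true there are in $\mathcal D$.

*Step 1: closure properties.* Atomic formulas over $\sigma_0$ are absolute. Connectives and integer quantifiers preserve absoluteness.

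Suppose $G$ is absolute and confines $\mathbf X$. By persistence, $G$ is false in both worlds for tuples outside $\mathcal D$. So $\exists\mathbf X\,G$ and $\forall\mathbf X\neg G$ are absolute, and so is $\forall\mathbf X(G\to G')$ for absolute $G'$.

Moreover, $G$ and $\bigwedge_i\mathit{Dom}(X_i)\land G^\circ$ then define the same set in each world. By Lemma 5(a), their $\mathit{Start}$ relations coincide for parameters in $\mathcal D$. By $D_1$, atoms formed from $\mathit{Atleast}^{\mathbf X;\mathbf V}_G$ or $\mathit{Atmost}^{\mathbf X;\mathbf V}_G$, with variables and integer terms as arguments, are absolute.

*Step 2: literals and comparisons.* The formula $\mathit{val}_t(Z)$ has integer quantifiers only, so it is absolute. It confines $Z$, since it makes $Z$ an integer, a member of $C$, or the value of a variable. Hence the translations of literals and comparisons are absolute.

Suppose that the translation of a conjunction is true there, and that the variables already known to be bound have values in $\mathcal D$. Then each of clauses (a)–(c) in the definition of binding yields a variable with a value in $\mathcal D$. For (a), the value satisfies $\mathit{Act}$ there. For (b), it is an integer. For (c), it is an integer, a member of $C$, or the value of a variable bound earlier.

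*Step 3: aggregate literals.* Give $\mathbf V$ values in $\mathcal D$. By safety and Step 2, if $\tau^B(\mathbf L_i)$ is true there, then all variables of the $i$-th element have values in $\mathcal D$. It follows that $F$ is absolute and confines $\mathbf Z$.

Consequently $F^\pm$ are absolute and confine $\mathbf Z,Z_0$, and $F\land\mathit{Wt}$ is absolute and confines $\mathbf Z$. By Step 1, all formulas in the table are absolute. The only general variables bound by $\widetilde\forall$ in (3) are the variables $\mathbf U$ for *min* and *max*, and the antecedent confines them. So $\mathit{Rep}$ is absolute, and so are the translations of aggregate literals.

*Step 4: clause (d).* Suppose that the translation of $\alpha\{E\}=X$ is true there, with $\mathbf V$ in $\mathcal D$. We show that the value $x$ of $X$ is in $\mathcal D$.

For $\mathit{count}_0$, the axioms $D_0,D_1$ give $0\le x\le n$ for some integer $n$. By contiguity, which is expressed in $\mathit{Std}$, $x$ is an integer.

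For the other five functions, some instance of a line of the table has $G_1$ true and $G_2$ false there. Indeed, suppose that the line with $G_2=\bot$ does not apply. For *count*, *sum+* and *sum*, Lemma 5(b) gives greatest integers satisfying the relevant predicates among $\#,\#^+,\#^-$, and the first line applies. For *min* and *max*, the set defined by $F$ is either empty or has a least and a greatest tuple, again by Lemma 5(b). Then one of the first two lines applies.

By (3), $x$ is the value $u$ in that instance. It is thus an integer, a member of $C$, or a member of a tuple satisfying $F$ there. In each case $x\in\mathcal D$.

*Step 5: rules.* By Steps 2–4 and safety, $\mathit{Body}^*$ is absolute and confines the global variables. So $\mathit{Body}^*\land\mathit{val}_{\mathbf t}(\mathbf Z)$ confines these variables together with $\mathbf Z$. By Step 1, $\tau^*R$ is absolute. ∎

### A.6 Proof of Theorem 3

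We describe the part $\mathcal D$ of a model by a single integer. One sentence from $\mathit{Std}$ will then exclude all counterexamples, including the nonstandard ones.

A *point* is a pair $(e,n)$ of integers with $e\in\{-1,0,1\}$. Points are ordered lexicographically. A *description* $d$ consists of

- a point $d(c)$ for each $c\in C$, and
- finite sets $d_{\mathrm h}(p)\subseteq d_{\mathrm t}(p)$ of $n$-tuples of points, for each $p/n$ occurring in the programs.

Its *domain* $|d|$ consists of all points $(0,n)$ and all points mentioned in $d$. Descriptions are coded by integers. These notions are arithmetical, so they make sense in $\mathbb Z_{\mathcal M}$, with "finite" understood as "coded."

We say that $d\in\mathbb Z_{\mathcal M}$ *describes* $\mathcal M$ *via* $\iota$ if $\iota$ is a definable order isomorphism from $\mathcal D$ onto $|d|$ with these properties:

- $\iota(n)=(0,n)$ for integers $n$, and $\iota(c)=d(c)$ for $c\in C$;
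- $\iota$ maps the extent of each $p/n$ from the programs in world $w$ onto $d_w(p)$.

The members of $C$ and the block of numerals divide the rest of $P$ into $|C|+2$ intervals, possibly empty. Call them *gaps*. A description $d$ is *admissible* if it meets two conditions.

1. The points $d(c)$ are ordered like the terms $c$. The first component of $d(c)$ is $-1$ or $1$, according to whether $c$ is below or above the numerals.
2. The points $d(c)$ and the block of points $(0,n)$ divide the rest of $|d|$ into intervals that correspond to the gaps. If a gap has a finite number $g$ of elements, then the corresponding interval has at most $g$ points.

Only finitely many fixed numbers $g$ are involved. So admissibility is expressed by an arithmetical formula $\mathit{Adm}(d)$.

**Lemma 7.** *(a) Every model satisfying $\mathit{Fin}$ has an admissible description.*

*(b) Every admissible description in $\mathbb Z$ describes the natural expansion of some $\langle H,T\rangle^\uparrow$ with finite $T$.*

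*Proof.* (a) Let $S$ be the set defined by $\mathit{Act}$ there, so that $\mathcal D=\mathbb Z_{\mathcal M}\cup S$. By $\mathit{Fin}$ and $D_1$, the atom $\mathit{Atleast}_{\mathit{Act}}(m)$ fails there for some $m$. Lemma 5(b) gives a definable strictly decreasing function $\mathrm{rk}:S\to[1,m]$.

By $\mathit{Std}$, a non-integer $a\in S$ is either below all integers or above them all. Put $\iota(a)=(-1,-\mathrm{rk}(a))$ in the first case and $\iota(a)=(1,-\mathrm{rk}(a))$ in the second. For integers put $\iota(n)=(0,n)$. Then $\iota$ is definable and strictly increasing.

By induction on $j$, the integers in $S$ of rank at most $j$ are bounded in absolute value, since each step adds at most one element. Taking $j=m$, we see that $\iota(S)$ is bounded. The images of the extents of the predicates are therefore bounded definable sets, and they have codes. With the points $\iota(c)$ they form a description $d$, and $|d|=\iota(\mathcal D)$ by the definition of $\mathit{Act}$.

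The positions of the members of $C$ and the sizes of the finite gaps are stated by sentences in $\mathit{Std}$. These hold in $\mathcal M$, and $\iota$ is an order isomorphism, so $d$ is admissible.

(b) Map $(0,n)$ to $n$ and $d(c)$ to $c$. Each remaining interval of $|d|$ is finite and no larger than its gap, so it can be embedded in that gap preserving order. We obtain an order embedding $\kappa:|d|\to P$.

Let $H$ and $T$ consist of the atoms $p(\kappa\mathbf z)$ for $\mathbf z\in d_{\mathrm h}(p)$ and $\mathbf z\in d_{\mathrm t}(p)$ respectively. Then $T$ is finite and $\mathcal D=\kappa(|d|)$. The function $\iota=\kappa^{-1}$ is definable, because its domain contains only finitely many non-integers. ∎

**Lemma 8.** *Let $G$ be a formula over $\sigma_1$ whose non-numeral constants are in $C$ and whose symbols $p/n$ occur in the programs, subscripts included. There are arithmetical formulas $G_{\mathrm h},G_{\mathrm t}$ with the following property. If $d$ describes a model $\mathcal M$ via $\iota$, and $\mathbf a$ is a tuple of values in $\mathcal D$ for the free variables of $G$, then*
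$$G^\circ(\mathbf a)\text{ holds in world }w\text{ of }\mathcal M\quad\text{iff}\quad\mathbb Z_{\mathcal M}\models G_w(d,\iota\mathbf a).$$
*The formulas $G_{\mathrm h},G_{\mathrm t}$ do not depend on $\mathcal M$, $d$ or $\iota$.*

*Proof.* We use induction on $G$, counting subscripts as subformulas. A general variable is represented by a pair of integer variables, a constant $c\in C$ by $d(c)$, and an integer term $t$ by $(0,t)$.

Equalities and comparisons become the corresponding relations between points. An atom $p(\mathbf t)$ becomes membership in $d_w(p)$. Conjunction, disjunction, $\bot$ and integer quantifiers are kept. General quantifiers become quantifiers over $|d|$. For implication, put
$$(G\to G')_{\mathrm t}=G_{\mathrm t}\to G'_{\mathrm t},\qquad(G\to G')_{\mathrm h}=(G_{\mathrm h}\to G'_{\mathrm h})\land(G_{\mathrm t}\to G'_{\mathrm t}).$$

It remains to consider $\mathit{Atleast}_F(\mathbf v,y)$ and $\mathit{Atmost}_F(\mathbf v,y)$. Let $S_w\subseteq\mathcal D^k$ be the set defined in $w$ by the relativized subscript. By the induction hypothesis, $\iota(S_w)$ is the set of tuples from $|d|$ that satisfy $F_w$.

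Define $s_w(\mathbf x,n)$ to hold if $n\le0$, or if $\mathbf x\in\mathcal D^k$ and some element of $\mathbb Z_{\mathcal M}$ codes an increasing sequence of $n$ members of $\iota(S_w)$ that begins with $\iota\mathbf x$. This relation is definable.

In $\mathbb Z_{\mathcal M}$, as in $\mathbb Z$, one can form one-term sequences, remove the first term of a coded sequence, and prefix a term to it. Also, $\iota$ preserves lexicographic order. So $s_w$ satisfies the conditions of Lemma 5(a), and it is the $\mathit{Start}$ relation of the relativized subscript in $w$.

Let $\ell_w(n)$ say that $n\le0$ or there is a coded increasing sequence of $n$ tuples from $|d|$ satisfying $F_w$. This is an arithmetical formula in $d$, $\iota\mathbf v$ and $n$. By $D_1$, the relativized $\mathit{Atleast}$ atom holds in $w$ iff
$$\exists n\,(\ell_w(n)\land(0,n)\ge\iota y).$$
By $D_1$ and persistence, the relativized $\mathit{Atmost}$ atom holds in either world iff
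$$\forall n\,(\ell_{\mathrm t}(n)\to(0,n)\le\iota y).$$
Both conditions are arithmetical. ∎

*Proof of the theorem.* Let $G$ be $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$. By Proposition 1 and Lemma 3, the programs are finitely strongly equivalent iff
$$\langle H,T\rangle^\uparrow\text{ satisfies }G\text{ whenever }T\text{ is finite.}\tag{5}$$

Suppose $HT_\#$ proves (4). For finite $T$, the natural expansion of $\langle H,T\rangle^\uparrow$ is a model satisfying $\mathit{Fin}$. So (5) follows by (R3).

Conversely, assume (5). By Lemma 6, the natural expansions of these interpretations satisfy $G^\circ$. By Lemmas 7(b) and 8, the arithmetical sentence
$$\forall d\,(\mathit{Adm}(d)\to G_{\mathrm h}(d))\tag{6}$$
is true in $\mathbb Z$. It therefore belongs to $\mathit{Std}$.

Let $\mathcal M$ be any model satisfying $\mathit{Fin}$. By Lemma 7(a), it has an admissible description $d$. Since (6) holds in $\mathbb Z_{\mathcal M}$, so does $G_{\mathrm h}(d)$. Then $\mathcal M$ satisfies $G^\circ$ by Lemma 8, and it satisfies $G$ by Lemma 6. By (R3), $HT_\#$ proves (4). ∎

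### A.7 Proof of Proposition 2

Let $\Pi_1$ and $\Pi_2$ be the one-rule programs
$$q\leftarrow p(X)\land X<\mathit{sup}\land\mathit{count}_0\{Y:a_0\le Y\land Y\le X\}\le Z+0,$$
$$q\leftarrow p(X)\land X<\mathit{sup}.$$
The first is unsafe because of $Y$. For each $x<\mathit{sup}$ the set being counted is finite, so the aggregate atom holds in both worlds for some value of $Z$. By (R1), the programs are strongly equivalent.

Apart from the symbols $p/n$, a standard interpretation is definable without parameters in the disjoint union of two structures. One is the ordered set of symbolic constants with their names. The other consists of the integers, $\mathit{inf}$ and $\mathit{sup}$. Replace the first by a proper elementary extension. Disjoint unions preserve elementary equivalence (Feferman and Vaught 1959), so the resulting interpretation satisfies $\mathit{Std}$. Its integers are the ordinary ones, and it has an element $b$ with $a_i<b<\mathit{sup}$ for all $i$.

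Make $p(b)$ the only true atom with a symbol of the form $p/n$, in both worlds, and take the natural expansion. This model satisfies $\mathit{Fin}$. The set $\{y:a_0\le y\le b\}$ is infinite, so the body of the first rule is always false. Thus the model satisfies $\tau^*\Pi_1$. It does not satisfy $\tau^*\Pi_2$. By (R3), (4) is not provable. ∎

### A.8 Proof of Theorem 4

Condition 2 implies condition 3, because the extended system is a countable calculus.

*Condition 1 implies condition 2.* A *Borel code* is a well-founded expression of one of three forms:

- a tuple $\mathbf z\in P^k$, which denotes $\{S:\mathbf z\in S\}$;
- $\neg c$, which denotes the complement of the set denoted by $c$;
- $\bigvee_{n\in\mathbb Z}c_n$, which denotes the union of the sets denoted by the codes $c_n$.

Every Borel set has a code, and a code has countably many subcodes. Choose a code $b(\mathcal A,r)$ for each set $\mathcal A_r$ with $\mathcal A\in\mathfrak A$.

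Consider each triple $F,\mathbf Z,\mathbf V$ arising from an aggregate atom as in Section 3. We omit the dependence of the new symbols on this triple. Let $\mathit{Same}$ be the formula $\forall\mathbf Z(F\lor\neg F)$.

For each subcode $b$ of a chosen code of the right arity, introduce intensional predicate constants $\mathit{There}_b$ and $\mathit{Here}_b$ with arguments $\mathbf V$. If $b$ is a union, also introduce $\mathit{There}'_b$ and $\mathit{Here}'_b$, with an additional integer argument. The axioms are the universal closures of the following formulas.

If $b$ is a tuple $\mathbf z$:
$$\mathit{There}_b(\mathbf V)\leftrightarrow\neg\neg F^{\mathbf Z}_{\mathbf z},\qquad\mathit{Here}_b(\mathbf V)\leftrightarrow F^{\mathbf Z}_{\mathbf z}\lor\mathit{Same}.$$
If $b$ is $\neg c$:
$$\mathit{There}_b(\mathbf V)\leftrightarrow\neg\mathit{There}_c(\mathbf V),\qquad\mathit{Here}_b(\mathbf V)\leftrightarrow(\mathit{Here}_c(\mathbf V)\to\mathit{Same}).$$
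If $b$ is $\bigvee_nc_n$, then for $Q\in\{\mathit{There},\mathit{Here}\}$ and every integer $n$:
$$Q_b(\mathbf V)\leftrightarrow\exists N\,Q'_b(\mathbf V,N),\qquad Q'_b(\mathbf V,n)\leftrightarrow Q_{c_n}(\mathbf V).$$
Finally, introduce an intensional predicate constant $\mathit{Holds}_{\mathcal A}$ with one axiom for each $r\in P$:
$$\mathit{Holds}_{\mathcal A}(\mathbf V,r)\leftrightarrow\mathit{There}_{b(\mathcal A,r)}(\mathbf V)\land\mathit{Here}_{b(\mathcal A,r)}(\mathbf V).$$

These axioms determine the values of all new ground atoms in both worlds, by well-founded recursion on codes. The values respect persistence, because the right-hand sides do. So each $\langle H,T\rangle^\uparrow$ has exactly one expansion satisfying the axioms.

Fix this expansion and values $\mathbf v$, and let $S_{\mathrm h},S_{\mathrm t}$ be the sets defined by $F$. The formula $\mathit{Same}$ is true there, and it is true here iff $S_{\mathrm h}=S_{\mathrm t}$. Write $[b]$ for the set denoted by $b$. Induction on $b$ gives the following.

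- $\mathit{There}_b(\mathbf v)$ holds in either world iff $S_{\mathrm t}\in[b]$.
- $\mathit{Here}_b(\mathbf v)$ is true there.
- If $S_{\mathrm h}=S_{\mathrm t}$, then $\mathit{Here}_b(\mathbf v)$ is true here. Otherwise it is true here iff $S_{\mathrm h}\in[b]$.

For the complement step in the last assertion, note that when $S_{\mathrm h}\ne S_{\mathrm t}$, an implication with the consequent $\mathit{Same}$ is true here exactly when its antecedent is false here.

It follows that $\mathit{Holds}_{\mathcal A}(\mathbf v,r)$ is faithful for $r$. Define $\rho$ like $\tau^*$, with $\mathit{Holds}_{\mathcal A}$ in place of $\mathit{Rep}$. Lemma 1 holds for any aggregate, and the proof of Lemma 3 uses only the faithfulness of $\mathit{Rep}$. So the expansion satisfies $\rho R$ iff $\langle H,T\rangle$ satisfies $\tau R$.

By (R4), $\rho\Pi_1$ and $\rho\Pi_2$ are derivable from each other with the new axioms iff $\tau\Pi_1$ and $\tau\Pi_2$ are satisfied by the same HT-interpretations. Adequacy follows by (R1).

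*Condition 3 implies condition 1.* Take an adequate countable calculus with its map $\rho$. Fix $\mathcal A\in\mathfrak A$ of arity $k$, and $r\in P$. For $S\subseteq P^k$, let $\Pi_S$ consist of the facts $p(\mathbf z)$ for $\mathbf z\in S$ and the constraints $\leftarrow p(\mathbf z)$ for $\mathbf z\notin S$. Let $R^+$ and $R^-$ be the constraints
$$\leftarrow\mathit{not}\ \mathcal A\{\mathbf X:p(\mathbf X)\}(r)\qquad\text{and}\qquad\leftarrow\mathcal A\{\mathbf X:p(\mathbf X)\}(r).$$

An HT-interpretation satisfies $\tau\Pi_S$ iff the extent of $p/k$ is $S$ in both worlds. By Lemma 1 and (R1), $\Pi_S\cup\{R^+\}$ is strongly equivalent to $\Pi_S$ iff $S\in\mathcal A_r$. Likewise, $\Pi_S\cup\{R^-\}$ is strongly equivalent to $\Pi_S$ iff $S\notin\mathcal A_r$.

By adequacy, $S\notin\mathcal A_r$ iff $\rho R^+$ is not derivable from $\rho\Pi_S$. This holds iff there is a set $W$ of expressions such that
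$$\rho\Pi_S\subseteq W,\qquad W\text{ is closed under the inferences},\qquad\rho R^+\notin W.$$
There are countably many tuples, inferences and premises. So these conditions define a Borel set of pairs $(S,W)$, in the product of the power sets of two countable sets. The complement of $\mathcal A_r$ is the projection of this set, and is therefore analytic.

The same argument with $R^-$ shows that $\mathcal A_r$ is analytic. By Souslin's theorem, a subset of a Polish space is Borel if both it and its complement are analytic (Kechris 1995, Theorem 14.11). Hence $\mathcal A_r$ is Borel. ∎
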